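\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\yd}{y^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_{\alpha}^\delta}
\newcommand{\xs}{x_{\alpha_*}^\delta}
\newcommand{\xn}{x^{(n)}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Range}{Range}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{xmpl}{Example}

\title[Linear rates by support identification]{Tikhonov regularization with $\ell^0$-term and a convex penalty: a short proof of the linear rate by support identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang, Lu, Hofmann and Cheng proved that Tikhonov regularization, penalized by the sum of an $\ell^0$-term and a stabilizing convex functional, approximates sparse solutions of injective linear equations at a linear rate in the $\ell^1$-norm, both for an a priori parameter choice and for the sequential discrepancy principle. We give a short and self-contained proof that uses no variational inequality. Since the $\ell^0$-term is integer-valued, the regularized solutions have the same support as the exact solution when the noise is small, and the rate follows from stability on a fixed finite-dimensional subspace. The two range conditions of the original theorem are not needed.
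\end{abstract}

\maketitle

\section{Introduction}\label{se1}

Counting the non-zero components is the most direct way to promote sparsity in variational regularization. This count does not stabilize an ill-posed problem by itself. It was therefore combined with the squared $\ell^2$-norm in \cite{WLMC13}, and with a general convex functional in \cite{WLHC19}. The present note is concerned with the main result of the latter paper.

Let $A:\ell^2\to Y$ be an injective bounded linear operator with values in a real Banach space $(Y,\|\cdot\|)$. We wish to recover a finitely supported solution $\xdag$ of the, in general ill-posed, equation
\begin{equation}\label{eq:opeq}
Ax=y
\end{equation}
from data $\yd\in Y$ with $\|y-\yd\|\le\delta$, where $\delta>0$. Write $\supp x:=\{i\in\mathbb{N}:x_i\ne0\}$ and $\|x\|_{\ell^0}:=\card(\supp x)$. For a fixed exponent $1<q<\infty$ and for $\alpha>0$, a regularized solution $\xad$ is any minimizer over $\ell^2$ of
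\begin{equation}\label{eq:Tik}
\Phi_\alpha^\delta(x):=\frac1q\|Ax-\yd\|^q+\alpha\,\Omega(x),
\qquad \Omega(x):=\|x\|_{\ell^0}+\R(x),
\end{equation}
where $\R$ is convex and stabilizing. Theorem~1 of \cite{WLHC19} asserts that
\begin{equation}\label{eq:rate}
\|\xs-\xdag\|_{\ell^1}=\mathcal{O}(\delta)\quad\text{as}\quad\delta\to0
\end{equation}
if $\alpha_*\sim\delta^{q-1}$ or if $\alpha_*$ obeys the sequential discrepancy principle. With $e^{(i)}$ denoting the unit sequences, it is proved there under the range conditions
\begin{equation}\label{eq:range}
e^{(i)}\in\Range(A^*)\quad(i\in\mathbb{N})
\qquad\text{and}\qquad
\partial\R(\xdag)\cap\Range(A^*)\ne\emptyset .
\end{equation}
That proof derives a variational inequality on a ball from \eqref{eq:range}, confines the regularized solutions to this ball with the help of \cite[Proposition~8]{AHM14}, and then applies two rate theorems from \cite{HM12}.

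Our aim is to replace this chain of arguments by one observation. Weak convergence to $\xdag$ prevents the regularized solutions from losing an index of $\supp\xdag$. Every additional index raises the penalty by $1$, whereas minimality permits an excess of at most $1/q<1$ as soon as $\alpha\ge\delta^q$. So the supports eventually coincide, and a finite-dimensional problem remains. The argument uses only basic facts on weak convergence, and it does not involve \eqref{eq:range}.

Several ingredients have precedents. In \cite[Section~5.2]{WLHC19} it is pointed out, with reference to \cite{CY00}, that conditional stability would give a linear rate if the regularized solutions were known to be supported in $\supp\xdag$; this inclusion is not obtained there. Our counting argument is the one behind the weak lower semi-continuity of the $\ell^0$-term (cf.~\cite[Lemma~2.1]{WLMC13} and \cite[Lemma~7]{PH25}). Plato and Hofmann use it in the proof of \cite[Proposition~5]{PH25} to reduce minimizing sequences, for fixed $\alpha$, to finite dimensions. Bounding $\alpha_*$ from below by inspecting the last rejected parameter is the usual device for the sequential discrepancy principle (cf.~\cite{AHM14,HM12}). Exact support recovery is known, under additional conditions on the operator, for $\ell^1$-regularization \cite{LST11} and for finite-dimensional $\ell^0$-regularization \cite{JJL15}. Linear rates under injectivity-type assumptions were obtained for separable non-convex penalties in \cite{Gra10} and for the $\ell^1$-penalty in \cite{FG18}.

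The remaining sections are arranged as follows. Section~\ref{se2} contains the assumptions and the lemma that identifies the support. The rate \eqref{eq:rate} is proved in Section~\ref{se3}. In Section~\ref{se4}, which is not needed for the proof, we illustrate the hypotheses and compare the result with \cite{WLHC19}.

\section{A support identification approach}\label{se2}

The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
\begin{itemize}\item[]
\item[(a)] The linear operator $A:\ell^2\to Y$ is bounded and injective.
\item[(b)] Equation \eqref{eq:opeq} has a solution $\xdag$ whose support $I:=\supp\xdag$ is finite and non-empty.
\item[(c)] The functional $\R:\ell^2\to[0,\infty]$ is convex and lower semi-continuous, and $\R(\xdag)<\infty$.
\item[(d)] $\R$ is stabilizing: every sequence on which $\R$ is bounded has a subsequence that converges weakly in $\ell^2$.
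\end{itemize}
\end{assumption}

All of these requirements are among the hypotheses of \cite[Theorem~1]{WLHC19}. Recall that (c) makes $\R$ weakly lower semi-continuous.

\begin{remark}
By injectivity, $x\mapsto\|Ax\|$ is a norm on the finite-dimensional space $\Sigma(\xdag):=\{x\in\ell^2:\supp x\subseteq I\}$. Hence there is a constant $K$, depending only on $A$ and $I$, such that
\begin{equation}\label{eq:stab}
\|x-\xdag\|_{\ell^1}\le K\,\|Ax-y\|\qquad\text{for all}\quad x\in\Sigma(\xdag).
\end{equation}
This is the conditional stability estimate noted in \cite[Section~5.2]{WLHC19}.
\end{remark}

The next lemma tells us when approximate solutions lie in $\Sigma(\xdag)$.

\begin{lemma}\label{lem:supp}
Let $\theta<1$ be a real number, and let $\{\xn\}_{n=1}^\infty\subset\ell^2$ satisfy
\[
\|A\xn-y\|\to0\qquad\text{and}\qquad\Omega(\xn)\le\Omega(\xdag)+\theta\quad\text{for all }n .
\]
Then $\theta\ge0$, and $\supp\xn=I$ for all sufficiently large $n$.
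\end{lemma}

\begin{proof}
By item (d), every subsequence of $\{\xn\}$ has a weakly convergent subsequence. Its limit solves $Ax=y$ and thus equals $\xdag$. Hence $\xn\rightharpoonup\xdag$. In particular the components converge, and since $I$ is finite, $I\subseteq\supp\xn$ for large $n$. For these $n$,
\begin{equation}\label{eq:count}
0\le\card\big(\supp\xn\setminus I\big)=\|\xn\|_{\ell^0}-\|\xdag\|_{\ell^0}\le\theta+\R(\xdag)-\R(\xn).
\end{equation}
By weak lower semi-continuity of $\R$, the upper limit of the right-hand side is at most $\theta$. Therefore $\theta\ge0$, and the integer $\card(\supp\xn\setminus I)$ is eventually smaller than $1$, hence zero.
\end{proof}

\section{Linear convergence rates}\label{se3}

We begin by recalling why regularized solutions exist (cf.~\cite[Lemma~2]{WLHC19}).

\begin{lemma}
The functional $\Phi_\alpha^\delta$ attains its minimum for every $\alpha>0$ and $\yd\in Y$.
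\end{lemma}

\begin{proof}
Since $\Phi_\alpha^\delta(\xdag)<\infty$, item (d) provides a weakly convergent minimizing sequence. Its limit is a minimizer, because all three terms of $\Phi_\alpha^\delta$ are weakly sequentially lower semi-continuous. For the $\ell^0$-term this holds since any finitely many non-zero components of the limit are eventually non-zero along the sequence.
\end{proof}

We abbreviate the residual by $r_\alpha:=\|A\xad-\yd\|$. Given constants $\alpha_0>0$, $0<\nu<1$ and $\tau>1$, a parameter $\alpha_*\in\{\nu^j\alpha_0:j=1,2,\dots\}$ obeys the \emph{sequential discrepancy principle} if
\begin{equation}\label{eq:sdp}
r_{\alpha_*}\le\tau\delta<r_{\alpha_*/\nu}
\end{equation}
(see also Remark~\ref{rem:sdp} below). As \eqref{eq:range} implies $\partial\R(\xdag)\ne\emptyset$, the following theorem contains \cite[Theorem~1]{WLHC19}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:basic} hold and let $1<q<\infty$. Suppose that either
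\begin{itemize}
\item[(i)] $\underline c\,\delta^{q-1}\le\alpha_*\le\overline c\,\delta^{q-1}$ with constants $0<\underline c\le\overline c<\infty$, and $\partial\R(\xdag)\ne\emptyset$, or
\item[(ii)] $\alpha_*$ obeys the sequential discrepancy principle.
\end{itemize}
Then there are constants $C,\overline\delta>0$, independent of the data and of the choice of minimizers, such that
\[
\supp\xs=I\qquad\text{and}\qquad\|\xs-\xdag\|_{\ell^1}\le C\,\delta\qquad\text{for all}\quad 0<\delta\le\overline\delta .
\]
In case {\rm(ii)} one can take $C=K(\tau+1)$.
\end{thm}

\begin{proof}
For every $\alpha>0$, the inequality $\Phi_\alpha^\delta(\xad)\le\Phi_\alpha^\delta(\xdag)$ gives
\begin{equation}\label{eq:min}
r_\alpha^q+q\alpha\,\Omega(\xad)\le\delta^q+q\alpha\,\Omega(\xdag).
\end{equation}
Since $\Omega\ge0$ and $\|A\xad-y\|\le r_\alpha+\delta$, it follows that
\begin{equation}\label{eq:image}
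\|A\xad-y\|\to0\qquad\text{whenever}\quad\delta\to0\ \text{ and }\ \alpha\to0 .
\end{equation}
The sequences in the first two steps may involve arbitrary admissible data and minimizers, so the resulting bound $\overline\delta$ does not depend on these.

\smallskip
\emph{Step 1: $\alpha_*\ge\delta^q$ for small $\delta$.}
In case (i) this holds for $\delta\le\underline c$. In case (ii), suppose that $\alpha_*<\delta^q$ along a sequence $\delta\to0$. The rejected parameters $\beta:=\alpha_*/\nu$ then satisfy $\beta<\delta^q/\nu$ and $r_\beta>\tau\delta$. Thus $Ax_\beta^\delta\to y$ by \eqref{eq:image}, while \eqref{eq:min} yields
\[
\Omega(x_\beta^\delta)-\Omega(\xdag)\le-\frac{(\tau^q-1)\,\delta^q}{q\beta}\le-\frac{(\tau^q-1)\,\nu}{q}<0 .
\]
This contradicts the assertion $\theta\ge0$ of Lemma~\ref{lem:supp}.

\smallskip
\emph{Step 2: $\supp\xs=I$ for small $\delta$.}
By Step~1 and \eqref{eq:min} we have $\Omega(\xs)\le\Omega(\xdag)+1/q$ for small $\delta$. Moreover $A\xs\to y$ as $\delta\to0$, by \eqref{eq:image} in case (i) and by \eqref{eq:sdp} in case (ii). Lemma~\ref{lem:supp} with $\theta=1/q<1$ therefore rules out a sequence $\delta\to0$ along which $\supp\xs\ne I$.

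\smallskip
\emph{Step 3: the rate.}
Put $s:=r_{\alpha_*}/\delta$. By Step~2 and \eqref{eq:stab}, we have for small $\delta$
\[
\|\xs-\xdag\|_{\ell^1}\le K(s+1)\,\delta ,
\]
so it suffices to bound $s$. In case (ii), $s\le\tau$. In case (i), choose $\xi\in\partial\R(\xdag)\subset\ell^2$. The $\ell^0$-terms of $\xdag$ and $\xs$ are equal, and hence
\[
\Omega(\xdag)-\Omega(\xs)=\R(\xdag)-\R(\xs)\le\langle\xi,\xdag-\xs\rangle\le\|\xi\|_{\ell^\infty}K(s+1)\,\delta .
\]
Inserting this into \eqref{eq:min} and dividing by $\delta^q$, we obtain
\[
s^q\le1+q\,\overline c\,K\|\xi\|_{\ell^\infty}(s+1).
\]
Because $q>1$, this bounds $s$ by a constant that depends only on $q$ and $\overline c\,K\|\xi\|_{\ell^\infty}$.
\end{proof}

\begin{remark}\label{rem:sdp}
For fixed $\delta$, inequality \eqref{eq:min} shows that $r_\alpha\le\tau\delta$ for all small $\alpha$. So a parameter satisfying \eqref{eq:sdp} exists whenever $r_{\alpha_0}>\tau\delta$. If instead $r_{\alpha_0}\le\tau\delta$, one may stop at $\alpha_*:=\alpha_0$. The proof covers this convention as well, since $\alpha_0\ge\delta^q$ for small $\delta$ and the rejected parameter occurs only in Step~1.
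\end{remark}

\section{Examples and extended discussion}\label{se4}

\subsection{Examples}
In both examples $Y=\ell^2$, $\xdag=e^{(1)}$ and
\[
[Ax]_k:=\frac{x_k-x_{k+1}}{k},\qquad k\in\mathbb{N}.
\]
This injective compact operator is due to Hegland (see \cite[Section~2.3]{AHR13}). Since $Ae^{(1)}=e^{(1)}$, estimate \eqref{eq:stab} holds with $K=1$.

\begin{xmpl}
Let $\R(x)=\frac\eta2\|x\|_{\ell^2}^2$ with $\eta>0$, so that $\partial\R(\xdag)=\{\eta e^{(1)}\}$. The equation $A^*w=e^{(1)}$ forces $w_k=k$ for all $k$ and has no solution in $\ell^2$. Thus both conditions in \eqref{eq:range} fail. Theorem~\ref{thm:main} nevertheless gives the linear rate for both parameter choices.
\end{xmpl}

\begin{xmpl}
The condition $\partial\R(\xdag)\ne\emptyset$ cannot simply be omitted in case (i). Let
\[
\R(x):=\|x-\xdag\|_{\ell^2}^2+1-\sqrt{x_1-1}\quad\text{if }1\le x_1\le2,
\]
and $\R(x):=\infty$ otherwise. Then Assumption~\ref{ass:basic} holds. Take $q=2$, $\yd=y$ and $\alpha_*=\delta$. Steps~1 and~2 use no subgradient, so for small $\delta$ we have $\xs=(1+t)e^{(1)}$, where $t$ minimizes $t^2/2+\delta(t^2-\sqrt t)$ over $[0,1]$. The error is $t=(\delta/(2+4\delta))^{2/3}$, which is not $\mathcal{O}(\delta)$.
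\end{xmpl}

\subsection{Extended discussion}
Rates in the absence of the first condition in \eqref{eq:range} were left open in \cite[Remark~3]{WLHC19}. When subgradients exist but the second condition fails, \cite[Theorem~2]{WLHC19} provides a sublinear rate. Theorem~\ref{thm:main} gives the linear rate in both situations.

The choice $\underline c\,\delta^q\le\alpha_*\le\overline c\,\delta^q$ considered in \cite[Section~5.2]{WLHC19} can be treated in the same way if $\underline c>1/q$. Indeed, \eqref{eq:min} then gives $r_{\alpha_*}=\mathcal{O}(\delta)$, Lemma~\ref{lem:supp} applies with $\theta=1/(q\underline c)$, and \eqref{eq:stab} yields \eqref{eq:rate}. For $q=2$, the lower limit $\delta^2/2$ for the parameter also appears in the finite-dimensional analysis of \cite{JJL15}.

For the discrepancy principle our constant $K(\tau+1)$ is independent of $\R$. The threshold $\overline\delta$, however, may depend on $\R$, and the compactness argument gives no value for it. This is where range conditions remain useful. If $e^{(i)}=A^*\omega_i$ for $i\in I$ and $A^*w\in\partial\R(\xdag)$, then with $\varepsilon_n:=\|A\xn-y\|$ we have
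\[
|\xn_i-\xdag_i|\le\|\omega_i\|_{Y^*}\,\varepsilon_n\quad(i\in I),
\qquad
\R(\xdag)-\R(\xn)\le\|w\|_{Y^*}\,\varepsilon_n .
\]
By \eqref{eq:count}, the support in Lemma~\ref{lem:supp} is then identified as soon as $\|\omega_i\|_{Y^*}\,\varepsilon_n<|\xdag_i|$ for all $i\in I$ and $\|w\|_{Y^*}\,\varepsilon_n<1-\theta$.

\begin{thebibliography}{99}

\bibitem{AHM14}
S.~W. Anzengruber, B.~Hofmann and P.~Math\'e,
Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces,
\emph{Appl. Anal.} 93 (2014), 1382--1400.

\bibitem{AHR13}
S.~W. Anzengruber, B.~Hofmann and R.~Ramlau,
On the interplay of basis smoothness and specific range conditions occurring in sparsity regularization,
\emph{Inverse Problems} 29 (2013), 125002.

\bibitem{CY00}
J.~Cheng and M.~Yamamoto,
One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization,
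\emph{Inverse Problems} 16 (2000), L31--L38.

\bibitem{FG18}
J.~Flemming and D.~Gerth,
Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization,
\emph{J. Inverse Ill-Posed Probl.} 26 (2018), 85--94.

\bibitem{Gra10}
M.~Grasmair,
Non-convex sparse regularisation,
\emph{J. Math. Anal. Appl.} 365 (2010), 19--28.

\bibitem{HM12}
B.~Hofmann and P.~Math\'e,
Parameter choice in Banach space regularization under variational inequalities,
\emph{Inverse Problems} 28 (2012), 104006.

\bibitem{JJL15}
Y.~Jiao, B.~Jin and X.~Lu,
A primal dual active set with continuation algorithm for the $\ell^0$-regularized optimization problem,
\emph{Appl. Comput. Harmon. Anal.} 39 (2015), 400--426.

\bibitem{LST11}
D.~A. Lorenz, S.~Schiffler and D.~Trede,
Beyond convergence rates: exact recovery with Tikhonov regularization with sparsity constraints,
\emph{Inverse Problems} 27 (2011), 085009.

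\bibitem{PH25}
R.~Plato and B.~Hofmann,
Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces,
preprint (2025), arXiv:2510.16821.

\bibitem{WLHC19}
W.~Wang, S.~Lu, B.~Hofmann and J.~Cheng,
Tikhonov regularization with $\ell^0$-term complementing a convex penalty: $\ell^1$-convergence under sparsity constraints,
\emph{J. Inverse Ill-Posed Probl.} 27 (2019), doi:10.1515/jiip-2019-0008. Numbering follows arXiv:1810.08775.

\bibitem{WLMC13}
W.~Wang, S.~Lu, H.~Mao and J.~Cheng,
Multi-parameter Tikhonov regularization with the $\ell^0$ sparsity constraint,
\emph{Inverse Problems} 29 (2013), 065018.

\end{thebibliography}

\end{document}
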